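# How Slowly Extremes Feel the Dimension of the Attractor: Sharp Bounds for Local Observables of Hyperbolic Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lucarini, Faranda, Wouters and Kuna predicted that the Pareto shape parameter $\xi$ of a physical observable of an Axiom A system has order $-1/d_{KY}$, where $d_{KY}$ is the Kaplan–Yorke dimension. We determine how rare the extremes of a local observable must be before this order can be seen. We consider $k$-dimensional lattices of maps, of side $L$, that are uniformly hyperbolic and have a space-time specification property. They include all sufficiently weak nearest-neighbour couplings of a nontrivial mixing Axiom A attractor. Every exponentially localised observable comes within $e^{-\ell}$ of its maximum with probability at least $\exp(-C\ell\min(\ell,L)^k)$, for $\ell\ge1$. For large $\ell$, this order is attained with high probability after an arbitrarily small random perturbation of the observable. Whenever it is attained, the moment estimate of $\xi$, averaged over suitable windows of thresholds whose logarithmic return time has order $U$, has order $-\max(U^{-k/(k+1)},L^{-k})$. The predicted order is then reached only when $U$ has order $d_{KY}^{1+1/k}$. For a single-site observable of an explicit lattice of solenoids we obtain the exact asymptotics without averaging, for $\ell$ up to a fixed multiple of $L$.

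## I. INTRODUCTION

Extreme value theory is often applied to a quantity measured at one place in a very large system, such as the temperature or the wind speed at a station. The shape parameter fitted to the record decides how the observed extremes are extrapolated to rarer ones. A dynamical theory of this parameter should therefore say at which return times its predictions apply. We answer this question for a class of spatially extended Axiom A systems.

### A. Pareto Statistics at a Finite Threshold

Let $\nu$ be an invariant probability measure with compact support $\Omega$, and let $A$ be a continuous observable with maximum $A_{max}$ on $\Omega$. For a threshold $T<A_{max}$ put

$$t=A_{max}-T,\qquad \ell=\log(1/t),\qquad M_p(T)=\int_{A>T}(A-T)^p\,d\nu .$$

The return time is $\tau=1/M_0(T)$, which we also regard as a function of $\ell$. A record of length $n$ contains an exceedance with probability at most $n/\tau$.

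The peaks-over-threshold method approximates $H_T(Z)=M_0(T+Z)/M_0(T)$ by a generalised Pareto tail $(1+\xi Z/\sigma)^{-1/\xi}$. Matching two moments gives

$$\xi^T=\frac12\left(1-\frac{M_1^2}{M_0M_2-M_1^2}\right). \tag{1}$$

This is the finite-threshold shape parameter used in [1]. It contains no sampling error, and its definition does not require a limit law.

### B. Extremes of High-Dimensional Systems

Building on Holland et al. [2], Lucarini, Faranda, Wouters and Kuna [1] argued that $\xi^T$ tends to $-1/\delta$. Here $\delta=d_s+(d_u+d_n)/2$ combines the stable, unstable and neutral partial dimensions. Their argument assumes regular variation and a generic geometry, and it gives

$$-2/d_{KY}<\xi<-1/d_{KY}. \tag{2}$$

They proposed (2) as a reason for the success of the exponential model in geophysics, and as a way to measure dimensions. They read a markedly negative estimate in a large system as a sign that the threshold is too low, but did not quantify how high it must be.

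Gálfi, Bódai and Lucarini [3] tested the formula on long runs of an atmospheric model and found agreement only for some observables at strong forcing. Regular variation can fail even for the solenoid [4], and dimensions estimated from extremes depend on the scale [5]. Limit laws for coupled maps are known for localisation and synchronisation events, with the threshold limit taken at fixed size [6]. We know of no earlier bound on the shape parameter of coupled hyperbolic maps that is uniform in both the threshold and the size. The classical obstruction to measuring a dimension, due to Eckmann and Ruelle [7], asks for a record of length exponential in that dimension.

Our starting point is an old heuristic: a local measurement at resolution $e^{-\ell}$ senses a region of radius proportional to $\ell$ [8, 9]. That heuristic concerns typical states. We need upper and lower bounds at the maximiser of $A$, which need not be typical in any sense.

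### C. Aims and Main Results

Consider a lattice of $N=L^k$ maps satisfying the locality, hyperbolicity and specification conditions (H1)–(H3) below. For these lattices $d_{KY}$ has order $N$. Define

$$\Psi(\ell)=\ell\min(\ell,L)^k,\qquad \Xi(U)=\max\left(U^{-k/(k+1)},1/N\right).$$

In Sec. II we prove that $\log\tau\le C\Psi(\ell)$ for every localised observable and every $\ell\ge1$. An exact identity converts this into a bound on the running mean of $\xi^T$, provided that the maximum carries no mass.

In Sec. III we prove the reverse inequality, at high thresholds, for typical localised observables of every such lattice. The mean of $-\xi^T$ over suitable windows, in which $\log\tau$ has order $U$, then has order $\Xi(U)$. So the dimension of space governs these means until

$$\log\tau\ \text{ has order }\ d_{KY}^{\,1+1/k}.$$

The return times required are superexponential in the dimension of the attractor.

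In Sec. IV we show that a single-site observable of a lattice of solenoids attains the bound. For advective coupling and $\ell$ at most a fixed multiple of $L$, we find the asymptotics of $\xi^T$ itself. Sec. V contains our conclusions.

## II. A BOUND FOR ALL LOCAL OBSERVABLES OF AXIOM A LATTICES

### A. Setting of the Problem

Let $\Gamma=(\mathbb Z/L\mathbb Z)^k$ with $L\ge3$. Norms and lattice distances are maximum norms and distances, unless stated otherwise. Let $F$ be a $C^2$ map of $(\mathbb R^m)^\Gamma$ that is a diffeomorphism near a topologically mixing Axiom A attractor $\Omega$. Let $\nu$ be its SRB measure, whose support is $\Omega$.

An orbit in $\Omega$ of period $P$, not necessarily minimal, is an array $\mathbf x=(x_s)=(x^n_j)$ indexed by $s=(n,j)\in(\mathbb Z/P\mathbb Z)\times\Gamma$. It defines a linear operator on such arrays,

$$(\mathcal L_{\mathbf x}\mathbf v)^n=v^n-DF(x^{n-1})v^{n-1}.$$

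Fix $K\ge2$ and an integer $g\ge1$, and put $\rho=1/(16K^2)$. We assume the following.

**(H1) Locality.** The component $F_j$ depends only on the sites within distance 1 of $j$. Moreover $\|DF\|,\|D^2F\|\le K$, and $|x|\le K$ on $\Omega$. The projection of $\Omega$ to each site has diameter at least $1/K$.

**(H2) Hyperbolicity.** Every periodic orbit satisfies $\|\mathcal L_{\mathbf x}^{-1}\|\le K$.

**(H3) Specification.** For any orbits $\mathbf x,\mathbf y$ of period $P$ and any set $S$ of space-time sites, there is an orbit $\mathbf z$ of period $P$ with $|z_s-y_s|\le\rho$ on $S$, and $|z_s-x_s|\le\rho$ whenever $d(s,S)>g$.

Condition (H3) is a version of Ruelle's space-time specification [10]. We call $A$ *localised* if, for some $B,\beta>0$,

$$|A(x)-A(y)|\le B\sum_{j\in\Gamma}e^{-\beta|j|}|x_j-y_j|\qquad(x,y\in\Omega).$$

Any smooth function of a fixed finite set of sites is localised.

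The positive constants $c,C$ may change from line to line. They depend only on $k,m,K,g,B,\beta$, and **never on $L$ or $P$**. We write $X\asymp Y$ for $cY\le X\le CY$. We shall use the elementary facts

$$\Psi^{-1}(U)=U\,\Xi(U),\qquad \Lambda\Psi(\ell)\le\Psi(\Lambda\ell)\le\Lambda^{k+1}\Psi(\ell)\quad(\Lambda\ge1). \tag{3}$$

The hypotheses hold at weak coupling, by the uniform structural stability familiar from [11, 12]. We include the argument.

**Proposition.** *Let $f$ be a $C^2$ map of $\mathbb R^m$ with bounded first and second derivatives. Suppose that it is a diffeomorphism near a mixing Axiom A attractor $\Omega_0$ that is not a point. Let $F_j(x)=f(x_j)+\epsilon X_j(x)$, where $X_j$ depends on the sites within distance 1 of $j$ and has $C^2$ norm at most 1. There are $\epsilon_0,K,g$, independent of $L$, such that the continuation of $\Omega_0^\Gamma$ satisfies (H1)–(H3) for $|\epsilon|\le\epsilon_0$.*

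*Proof.* Let $\mathbf u$ be a bi-infinite uncoupled orbit in $\Omega_0^\Gamma$. Its operator $\mathcal L^0_{\mathbf u}$ on bounded arrays is a direct sum over the sites, so its inverse is bounded by some $K_0=K_0(f)$. The map

$$\mathbf v\mapsto\mathbf v-(\mathcal L^0_{\mathbf u})^{-1}\big(u^n+v^n-F(u^{n-1}+v^{n-1})\big)_n$$

moves $0$ by at most $K_0|\epsilon|$. On the ball of radius $R_0$ its Lipschitz constant is at most $K_0(\|D^2f\|R_0+|\epsilon|)$, which we make at most $1/2$. For small $\epsilon$ there is therefore a unique $F$-orbit $\pi\mathbf u$ within $R_0$ of $\mathbf u$. It satisfies

$$\|\pi\mathbf u-\mathbf u\|\le2K_0|\epsilon|,\qquad\|\mathcal L_{\pi\mathbf u}^{-1}\|\le2K_0 .$$

By uniqueness and compactness, $\pi$ is continuous and commutes with the time shift. By expansivity of $f$, it is injective.

Let $\mathcal U$ be a small compact trapping neighbourhood of $\Omega_0$, on which $f$ is bi-Lipschitz. For small $\epsilon$, independently of $L$, the map $F$ embeds $\mathcal U^\Gamma$ in its interior. At each site, a bi-infinite $F$-orbit in $\mathcal U^\Gamma$ is an $|\epsilon|$-pseudo-orbit of $f$. By shadowing, the $F$-orbit lies in the image of $\pi$. Thus $\pi$ is a conjugacy onto the attractor of $F$, which is mixing. It is hyperbolic because the cone conditions, taken in the maximum norm over sites, persist. Conditions (H1) and (H2) follow for some $K$ independent of $\epsilon$.

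Decrease $\epsilon_0$ so that $4K_0\epsilon_0\le\rho/2$. It now suffices to prove (H3) for the uncoupled map with precision $\rho/2$. By Bowen's specification theorem [13, Sec. 18.3], there is $g$ such that orbit segments of $f|_{\Omega_0}$, placed on $\mathbb Z/P\mathbb Z$ at mutual distances greater than $g$, are $\rho/2$-shadowed by an orbit of period $P$.

At site $j$, let $S_j'$ be the set of times farther than $g$ from $\{n:(n,j)\in S\}$. Let $S_j''$ be the set of times farther than $g$ from $S_j'$. Shadow $\mathbf x$ on $S'_j$ and $\mathbf y$ on $S''_j$. If either set is the whole circle, keep the corresponding orbit. ∎

### B. Surgery on Periodic Orbits

Let $\mu_P$ be the probability measure on orbits of period $P$ with weights proportional to

$$|\det\mathcal L_{\mathbf x}|^{-1}=|\det(I-DF^P(x^0))|^{-1}.$$

The equality follows by block elimination. It is a form of Hill's formula; see [14] for its use in lattice dynamics.

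On a mixing Axiom A attractor, the periodic points weighted by their inverse unstable Jacobians equidistribute to the SRB measure [13, Sec. 20.3; 15]. At fixed $L$, the ratio of those weights to ours tends to 1 uniformly. Hence

$$\text{the law of }x^0\text{ under }\mu_P\text{ converges weakly to }\nu\text{ as }P\to\infty. \tag{4}$$

In particular, the points of period $P$ become dense in $\Omega$.

For two orbits of period $P$, let $D=\{s:|x_s-y_s|>2\rho\}$. The first part of the next lemma uses exponential weights in the manner of Combes and Thomas [16].

**Lemma 1.** *If $D$ is empty, then $\mathbf x=\mathbf y$. In general, with $e^\gamma=1+1/(4K^2)$,*

$$|x_s-y_s|\le5K^4e^{-\gamma d(s,D)},\qquad|\det\mathcal L_{\mathbf y}|\le e^{C\#D}|\det\mathcal L_{\mathbf x}|.$$

*Proof.* Put $\mathbf v=\mathbf y-\mathbf x$. Taylor's formula and locality give

$$|(\mathcal L_{\mathbf x}\mathbf v)_s|\le\tfrac K2\max_{d(s',s)\le1}|v_{s'}|^2 .$$

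Let $w_s=e^{\gamma d(s,D)}$. Then $w_s|(\mathcal L_{\mathbf x}\mathbf v)_s|$ is at most $2e^\gamma K^3$ when $d(s,D)\le1$, and at most $K\rho e^\gamma\|w\mathbf v\|$ otherwise. Locality also gives

$$\|\mathcal L_{\mathbf x}(w\mathbf v)-w\mathcal L_{\mathbf x}\mathbf v\|\le K(e^\gamma-1)\|w\mathbf v\|.$$

By (H2),

$$\|w\mathbf v\|\le K^2(e^\gamma-1+\rho e^\gamma)\|w\mathbf v\|+2e^\gamma K^4\le\tfrac12\|w\mathbf v\|+\tfrac52K^4 .$$

This proves the first bound. If $D$ is empty, the same calculation with $w=1$ has no constant term, so $\mathbf v=0$.

Summing the first bound gives $\sum_s|v_s|\le C\#D$. Write $\mathcal L_{\mathbf y}=(I+E)\mathcal L_{\mathbf x}$, where $E=(\mathcal L_{\mathbf y}-\mathcal L_{\mathbf x})\mathcal L_{\mathbf x}^{-1}$. Each of the $m$ rows of $E$ belonging to $s$ has absolute sum at most $K^2\max_{d(s',s)\le1}|v_{s'}|$. Hadamard's inequality now gives $|\det(I+E)|\le\exp(C\sum_s|v_s|)$. ∎

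Given $\mathbf y$ and $S$, choose for every $\mathbf x$ an orbit $\mathbf z=\Phi_{\mathbf y,S}(\mathbf x)$ as in (H3).

**Lemma 2.** *For every set $\mathcal B$ of orbits of period $P$,*

$$\mu_P(\Phi_{\mathbf y,S}(\mathcal B))\ge e^{-C\#S}\mu_P(\mathcal B).$$

*Proof.* The $g$-neighbourhood $S^g$ of $S$ has at most $C\#S$ sites. The set $D$ of the pair $\mathbf x,\mathbf z$ lies in $S^g$. By Lemma 1, the weight of $\mathbf z$ is at least $e^{-C\#S}$ times that of $\mathbf x$.

Partition $[-K,K]^m$ into at most $C$ cubes of side at most $2\rho$. Two preimages of $\mathbf z$ are $2\rho$-close outside $S^g$. If they also visit the same cubes on $S^g$, they coincide by Lemma 1. So $\mathbf z$ has at most $e^{C\#S}$ preimages. ∎

### C. The Shape Parameter as a Logarithmic Derivative

Suppose that $\nu(A=A_{max})=0$. This holds, for example, when the maximiser is unique, as assumed in [1]. Then $A$ is not almost surely constant on $\{A>T\}$, so $M_0M_2>M_1^2$. Define

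$$q(T)=\log\frac{M_2}{M_1^2},\qquad r(T)=\frac{M_2}{M_1}.$$

The functions $M_1,M_2$ are locally Lipschitz, with $M_1'=-M_0$ and $M_2'=-2M_1$ almost everywhere. Therefore

$$q'=\frac{2(M_0M_2-M_1^2)}{M_1M_2}>0,\qquad(\log r)'=\frac{M_0M_2-2M_1^2}{M_1M_2}.$$

The quotient $(\log r)'/q'$ is exactly (1). We obtain

$$\int_{T_1}^{T_2}\xi^T\,dq(T)=\log r(T_2)-\log r(T_1). \tag{5}$$

The variable $q$ is a moment version of the logarithmic return time. Indeed, the Cauchy–Schwarz inequality and the bounds $M_2\le tM_1$ and $M_1(T)\ge\frac t2M_0(T+\frac t2)$ give

$$r\le e^{-\ell},\qquad\log\tau(\ell)\le q\le\log2+\log\tau(\ell+\log2). \tag{6}$$

At any threshold with $\xi^T\le0$, formula (1) gives the sharper relation $\tau\le e^q\le2\tau$.

### D. Derivation of the Bound

**Theorem 1.** *Assume (H1)–(H3), and let $A$ be localised. At every threshold $T$ with $\ell\ge1$,*

$$\log\tau\le C\,\Psi(\ell). \tag{7}$$

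*If also $\nu(A=A_{max})=0$, then for every $T_0<T$,*

$$\frac1{q(T)}\int_{T_0}^T\xi^{T'}dq(T')\le-c\,\Xi(q(T))+\frac{\log(1/r(T_0))}{q(T)}. \tag{8}$$

*Proof.* For large $P$, choose an orbit $\mathbf y$ of period $P$ with $A(y^0)>A_{max}-t/4$. Let $S$ be the space-time ball of integer radius $R$ about $(0,0)$. By Lemma 1, every $\mathbf z$ in the image of $\Phi_{\mathbf y,S}$ satisfies

$$|A(z^0)-A(y^0)|\le C\sum_je^{-\beta|j|-\gamma(R-|j|)_+}\le Ce^{-\min(\gamma,\beta/2)R}.$$

The right side is at most $t/4$ for some $R\le C\ell$. For this $R$,

$$\#S\le(2R+1)\min(2R+1,L)^k\le C\Psi(\ell).$$

Lemma 2, applied to the set of all orbits of period $P$, gives

$$\mu_P\big(A(x^0)\ge A_{max}-t/2\big)\ge e^{-C\Psi(\ell)}.$$

The event is closed, so by (4) the bound passes to $\nu$. This proves (7).

By (6), (7) and (3), we have $q(T)\le C\Psi(\ell)$, and hence $\ell\ge c\,q(T)\Xi(q(T))$. Since $\log r(T)\le-\ell$, identity (5) gives (8). ∎

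### E. Comments

The last term of (8) is an initial transient. It is at most half the size of the main term once $q(T)$ exceeds a constant determined by $c$, $k$ and a lower bound for $r(T_0)$. If $T_0=\min_\Omega A$, then $r(T_0)\ge\sqrt{M_2(T_0)}$ is at least the standard deviation of $A$.

After this transient, the running mean of $\xi^T$ lies below the range (2) for as long as $q(T)\le c\,d_{KY}^{1+1/k}$. No genericity or regular variation has been assumed.

## III. SHARPNESS FOR TYPICAL OBSERVABLES

An observable of one site of an uncoupled lattice does not feel the other sites, so (7) cannot be reversed for every observable. We show that it can be reversed after a small perturbation of the observable.

### A. The Cost of a Prescribed Pattern

**Lemma 3.** *Let $b\in\Omega$, let $R\ge1$ be an integer, and put*

$$Q=\{x\in\Omega:\ |x_j-b_j|<\rho K^{-R}\text{ for all }|j|\le2R\}.$$

*Then $\nu(Q)\le e^{-c\Psi(R)}$.*

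*Proof.* Take $P$ large and let $S=\{(n,j):0\le n\le R,\ |j|\le R\}$. Then $\#S\ge\Psi(R)$. For $s=(n,j)\in S$ put $b_s=(F^nb)_j$. By (H1), each step multiplies errors by at most $K$ and spreads them by at most one site. So every orbit with $x^0\in Q$ belongs to

$$\mathcal B=\{\mathbf x:\ |x_s-b_s|<\rho\text{ for all }s\in S\}.$$

Fix $s\in S$. The projection of $\Omega$ to any site has diameter at least $16\rho$. For large $P$, some orbit of period $P$ is therefore at distance at least $7\rho$ from $b_s$ at $s$. Lemma 2, applied with the single site $s$, gives

$$\mu_P(|x_s-b_s|\ge6\rho)\ge c .$$

Choose $S_0\subset S$ with mutual distances greater than $g$ and $\#S_0\ge c\#S$. Summing the last inequality over $S_0$, we find one orbit $\mathbf y$ and a set $S_1\subset S_0$ such that $\#S_1\ge c\#S$ and $|y_s-b_s|\ge6\rho$ on $S_1$.

Let $S'\subset S_1$. Every $\mathbf z\in\Phi_{\mathbf y,S'}(\mathcal B)$ satisfies $|z_s-b_s|\ge5\rho$ on $S'$, and $|z_s-b_s|<2\rho$ on $S_1\setminus S'$. These images are thus disjoint for different $S'$. By Lemma 2,

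$$1\ge\mu_P(\mathcal B)\sum_{S'\subset S_1}e^{-C\#S'}=\mu_P(\mathcal B)\,(1+e^{-C})^{\#S_1}.$$

Hence $\mu_P(x^0\in Q)\le e^{-c\Psi(R)}$. As $Q$ is open in $\Omega$, the bound passes to $\nu$ by (4). ∎

Letting $R\to\infty$ shows that every lower local dimension of $\nu$ is at least $cN$. The dimension of $\nu$ is at most $d_{KY}$ [17], and $d_{KY}\le mN$. This proves that $d_{KY}\asymp N$.

### B. Geometry of the Exceedance Set

For $0<\kappa\le1$ and $\omega$ uniformly distributed in $([-1,1]^m)^\Gamma$, define

$$A_\omega(x)=A(x)+\kappa\sum_je^{-\beta|j|}\,\omega_j\cdot x_j .$$

This observable is localised, with $B+m$ in place of $B$. We shall show that its exceedance sets are usually thin in many coordinates. The argument is a quantitative form of the fact that a convex function of one variable is twice differentiable almost everywhere.

**Theorem 2.** *Assume (H1)–(H3), and let $A$ be localised. For every $\kappa\in(0,1]$ and $\eta>0$ there is $\ell_0\ge1$, independent of $L$, such that with probability at least $1-\eta$ the observable $A_\omega$ satisfies*

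$$c\,\Psi(\ell)\le\log\tau\le C\,\Psi(\ell)\qquad\text{for all }\ell\ge\ell_0 . \tag{9}$$

*The constants $c,C$ do not depend on $\kappa$ or $\eta$.*

*Proof.* The upper bound is (7). For the lower bound, let $h(\omega)=\max_\Omega A_\omega$, which is a convex function on all of $(\mathbb R^m)^\Gamma$. Put

$$\Omega_t=\{x\in\Omega:A_\omega(x)\ge h(\omega)-t\}.$$

Fix a scalar coordinate $x_\alpha$ at site $j$, and let $\mathbf e$ be the corresponding unit vector in parameter space. For $x\in\Omega_t$,

$$h(\omega\pm\sqrt t\,\mathbf e)\ge h(\omega)-t\pm\sqrt t\,\kappa e^{-\beta|j|}x_\alpha .$$

Add these two inequalities at points of $\Omega_t$ where $x_\alpha$ is largest and smallest, respectively. This gives

$$\kappa e^{-\beta|j|}\operatorname{osc}_{\Omega_t}x_\alpha\le\frac{\Delta+2t}{\sqrt t},\qquad\Delta=h(\omega+\sqrt t\,\mathbf e)+h(\omega-\sqrt t\,\mathbf e)-2h(\omega)\ge0 .$$

Freeze the other parameters and write $G(\omega_\alpha)=h(\omega)-h(\omega-\sqrt t\,\mathbf e)$. Then $|G|\le K\sqrt t$, and

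$$\int_{-1}^1\Delta\,d\omega_\alpha=\int_1^{1+\sqrt t}G-\int_{-1}^{-1+\sqrt t}G\le2Kt .$$

It follows that

$$\mathbb E\operatorname{osc}_{\Omega_t}x_\alpha\le(K+2)\kappa^{-1}e^{\beta|j|}\sqrt t .$$

Take $t=e^{-n}$, with $n$ a positive integer. There are at most $Cn^k$ coordinates with $|j|\le n/(8\beta)$. By Markov's inequality, the probability that one of them oscillates by more than $e^{-n/8}$ on $\Omega_t$ is at most $C\kappa^{-1}n^ke^{-n/4}$. Choose $n_0$ so that these bounds sum to at most $\eta$ over $n\ge n_0$.

Suppose that none of these events occurs, and let $n=\lfloor\ell\rfloor\ge n_0$. Let $b$ be a maximiser of $A_\omega$, and put

$$R=\left\lfloor\frac{n}{16\max(\beta,\log K)}\right\rfloor .$$

If $n_0$ is large enough, then $R\ge1$ and $e^{-n/8}<\rho K^{-R}$. Also $2R\le n/(8\beta)$. So the exceedance set is contained in the set $Q$ of Lemma 3, and $\log\tau\ge c\Psi(R)\ge c\Psi(\ell)$. ∎

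### C. From Return Times to the Shape Parameter

**Theorem 3.** *Suppose that an observable satisfies (9). There is $U_0$, depending only on $k$, $\ell_0$ and the constants in (9), with the following property. For every $U\ge U_0$ there are thresholds $T_1<T_2$ such that $U\le\log\tau\le CU$ throughout $[T_1,T_2]$, $q(T_2)-q(T_1)\ge U$, and*

$$-\frac1{q(T_2)-q(T_1)}\int_{T_1}^{T_2}\xi^T\,dq(T)\ \asymp\ \max\left(U^{-k/(k+1)},\frac1N\right). \tag{10}$$

*Proof.* The lower bound in (9) gives $\nu(A=A_{max})=0$, so (5) applies.

We first locate thresholds at which $r$ is not too small. Let $\ell\ge\ell_0$. The thresholds whose distance from $A_{max}$ lies in $[e^{-\ell-1},e^{-\ell}]$ form an interval of length at least $e^{-\ell}/2$. On this interval $M_2\le1$. The bound $M_2(T)\ge\frac{t^2}4M_0(T+\frac t2)$ and (9) also give $M_2\ge\exp(-C\ell^{k+1})$ there. Since $(\log M_2)'=-2/r$, the interval contains a threshold $T(\ell)$ at which $1/r\le C\ell^{k+1}e^\ell$. With (6), this yields

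$$\ell\le-\log r(T(\ell))\le C_1\ell .$$

Define $\ell_1$ by $c\Psi(\ell_1)=U$, where $c$ is the constant in (9). Then $\ell_1\ge\ell_0$ as soon as $U\ge c\ell_0^{k+1}$. Put $T_1=T(\ell_1)$ and $T_2=T(\Lambda\ell_1)$, with $\Lambda\ge C_1+2$ a constant.

By (3), (6) and (9),

$$U\le\log\tau(T_1)\le q(T_1)\le CU,\qquad\Lambda U\le\log\tau(T_2)\le q(T_2)\le C\Lambda^{k+1}U .$$

Fix $\Lambda$ so large that $q(T_2)-q(T_1)\ge U$. By (5), the integral of $-\xi^T$ over the window lies between $\ell_1$ and $C_1\Lambda\ell_1$. Finally, (3) gives $\ell_1/U\asymp\Xi(U)$. ∎

In particular, for every $U$ between $U_0$ and $c\,d_{KY}^{1+1/k}$, some threshold with return time between $e^U$ and $e^{CU}$ has $\xi^T<-2/d_{KY}$. For $U\ge\max(U_0,d_{KY}^{1+1/k})$, the mean in (10) has the order predicted by (2). The exponent $1+1/k$ is therefore optimal.

## IV. A SOLVABLE LATTICE OF SOLENOIDS

The observable $A_\omega$ depends weakly on every site. We now show that the coupling alone can produce the same law for an observable of a single site.

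### A. The Model

For $\theta_j\in\mathbb R/2\pi\mathbb Z$ and complex $z_j$ with $|z_j|\le2$, let

$$\theta_j\mapsto2\theta_j,\qquad z_j\mapsto e^{\mathrm i\theta_j}+\sum_{|h|\le1}a_hz_{j+h},\qquad A=\operatorname{Re}z_0 . \tag{11}$$

Assume that $a_h\ge0$, that $a=\sum a_h\le1/4$, and that one coefficient exceeds the sum of the others. Constants may now depend on the $a_h$.

The image has $|z_j|\le3/2$. The new angle determines $e^{\mathrm i\theta_j}$ up to sign, and the new $z_j$ determines the sign. The coupling matrix is invertible because one coefficient dominates. So (11) is an embedding, with expanding base and contracting fibres.

Let $G_p$ be the $p$-fold convolution of $(a_h)$ on $\mathbb Z^k$. On the attractor,

$$z_0^0=\sum_{p\ge0}\sum_{j\in\mathbb Z^k}G_p(j)\exp\big(\mathrm i\theta_j^{-p-1}\big), \tag{12}$$

where the site indices of the angles are read modulo $L$. The same formula, translated, holds at all sites and times. The attractor is thus a mixing Axiom A attractor, conjugate to the natural extension of $N$ doubling maps. Under $\nu$, the angle histories at different sites are independent, and each angle is uniform.

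To check (H1), embed each solid torus in $\mathbb R^3$ and extend the local rule by a fixed cutoff. For (H2), note that $\mathcal L_{\mathbf x}$ is block triangular in the coordinates $(\theta,z)$, and that its diagonal blocks have inverses bounded by $1$ and $4/3$. For (H3), glue the angles site by site as in the Proposition, on a fixed neighbourhood of $S$. By (12), the errors in $z$ decay exponentially with the width of that neighbourhood.

By (12), $A_{max}=1/(1-a)$ and

$$A_{max}-A=\sum_{p,j}G_p(j)\big(1-\cos\theta_j^{-p-1}\big). \tag{13}$$

We call the coupling *diffusive* if all $a_h$ are positive. We call it *advective* if the nonzero coefficients are exactly those of the $k$ positive unit vectors, and we denote these by $\alpha_1,\dots,\alpha_k$. In both cases the unique maximiser is the fixed point with all angles zero. As $\nabla A\ne0$, the observable is physical in the sense of [1].

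In the advective case, write $|y|_1=\sum_i y_i$ for $y\in[0,\infty)^k$, and put

$$\mathcal E(y)=\sum_{i=1}^ky_i\log\frac{y_i}{\alpha_i|y|_1},\qquad W=\operatorname{vol}\{y\in[0,\infty)^k:\mathcal E(y)\le1\}.$$

The function $\mathcal E$ is continuous, convex and homogeneous of degree one. It is at least $|y|_1\log(1/a)$, so $0<W<\infty$.

### B. Derivation of the Pareto Parameters

**Theorem 4.** *Consider the lattice and the observable (11).*

*(a) For diffusive coupling, (9) holds with $\ell_0=1$. Hence Theorem 3 applies.*

*(b) For advective coupling, as $\ell\to\infty$, uniformly in $L\ge2\ell/\log(1/a)$,*

$$\log\tau\sim\frac{W\ell^{k+1}}{2(k+1)},\qquad\xi^T\sim-\frac2{W\ell^k}\sim-\Big(\frac2W\Big)^{\frac1{k+1}}\big((k+1)\log\tau\big)^{-\frac k{k+1}} .$$

*Here $\sim$ means that the ratio tends to 1. In the same limit there are scales $\sigma_T>0$ such that, uniformly for bounded $y\ge0$,*

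$$H_T(\sigma_Ty)=(1+\xi^Ty)^{-1/\xi^T}+o(|\xi^T|). \tag{14}$$

*Proof of (a).* Let $a_*=\min a_h$ and $p=\lfloor\ell/(2\log(1/a_*))\rfloor$. Then $G_p(j)\ge a_*^p\ge\sqrt t$ for $|j|\le p$. By (13), an exceedance requires $1-\cos\theta_j^{-p-1}<\sqrt t$ at $\min(2p+1,L)^k$ different sites. These events are independent, and each has probability at most $t^{1/4}$. So $\log\tau\ge c\Psi(\ell)$. The upper bound is (7). ∎

For (b) we use exponential tilting, following the treatment of lower tails of random series by Davis and Resnick [18] and Lifshits [19]. We need to retain the first correction to the exponential law.

*Proof of (b).* In (13), each $j\in\mathbb N_0^k$ occurs once, at $p=|j|_1$, with weight

$$w_j=\frac{|j|_1!}{j_1!\cdots j_k!}\,\alpha_1^{j_1}\cdots\alpha_k^{j_k}.$$

We first replace (13) by $Y=\sum_jw_j\zeta_j$, where the $\zeta_j$ are independent copies of $1-\cos\theta$ with $\theta$ uniform. Step 5 returns to the finite lattice.

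*Step 1: counting the weights.* Stirling's formula gives $\log(1/w_j)=\mathcal E(j)+O(\log(2+|j|_1))$. Counting lattice points, we get

$$\mathcal N(\lambda):=\#\{j:\lambda w_j\ge1\}\sim W(\log\lambda)^k\qquad(\lambda\to\infty).$$

Let $\psi$ be bounded on $(0,\infty)$, with $\psi(y)=O(y)$ at $0$ and a limit $\psi_\infty$ at infinity. Then

$$\sum_j\psi(\lambda w_j)=(\psi_\infty+o(1))\,\mathcal N(\lambda). \tag{15}$$

Indeed, for fixed $y_0$ only $o(\mathcal N(\lambda))$ indices have $1\le\lambda w_j\le y_0$. Also, by dominated convergence,

$$\sum_{\lambda w_j<1}\lambda w_j\le\sum_{p\ge0}e^{-p}\big(\mathcal N(\lambda e^{p+1})-\mathcal N(\lambda)\big)=o(\mathcal N(\lambda)).$$

*Step 2: tilting.* Let $\mathbb E_\lambda$ denote expectation under the law with density proportional to $e^{-\lambda Y}$. The variables $\lambda w_j\zeta_j$ remain independent. With $y=\lambda w_j$, each has density proportional to $e^{-x}x^{-1/2}(2-x/y)^{-1/2}$ on $(0,2y)$.

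The first three moments of this density are $O(y)$ as $y\to0$. As $y\to\infty$ they tend to those of the Gamma law with mean and variance $1/2$. By (15),

$$\lambda\,\mathbb E_\lambda Y\sim\mathcal N(\lambda)/2,\qquad V:=\operatorname{Var}_\lambda(\lambda Y)\sim\mathcal N(\lambda)/2,$$

and the third absolute central moments sum to $O(V)$.

Choose $\lambda$ so that $\mathbb E_\lambda Y=t$. Then $\log\lambda\sim\ell$ and $V\sim W\ell^k/2$. Put $\chi(u)=\mathbb E_\lambda e^{\mathrm iu\lambda(t-Y)}$. Lyapunov's central limit theorem gives $\chi(u/\sqrt V)\to e^{-u^2/2}$.

*Step 3: domination.* Let $\varphi(z)=\mathbb Ee^{-z\zeta_j}=e^{-z}I_0(z)$, where $I_0$ is the modified Bessel function. Then

$$|\chi(u)|=\prod_j\frac{|\varphi(\lambda w_j(1+\mathrm iu))|}{\varphi(\lambda w_j)},$$

and each factor is at most 1. We claim that each factor with $\lambda w_j$ above some fixed $y_0$ is at most $(1+u^2)^{-1/8}$, for all real $u$.

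For $|u|$ below a small fixed $u_0$, Taylor's formula and the moment limits bound the factor by $1-u^2/8$, which suffices. For $|u|\ge u_0$, we use that $\sqrt{2\pi z}\,\varphi(z)\to1$ as $\operatorname{Re}z\to\infty$, uniformly in $\operatorname{Im}z$ [20, Eq. 10.40.5]. The factor is then $(1+o(1))(1+u^2)^{-1/4}$ as $\lambda w_j\to\infty$, which proves the claim.

There are $(2+o(1))V$ such factors. So for large $\lambda$,

$$|\chi(u/\sqrt V)|\le(1+u^2/V)^{-V/5}\le(1+u^2/15)^{-3}. \tag{16}$$

*Step 4: the moments.* For $p=0,1,2$, the Fourier transform of $x^pe^{-x}\mathbf 1_{x>0}$ is $p!\,(1+\mathrm iu)^{-p-1}$. Since $\chi$ is integrable, Fourier inversion gives

$$M_p(T+x/\lambda)=\frac{p!\,e^{\lambda t}\,\mathbb Ee^{-\lambda Y}}{2\pi\lambda^p}\,e^{-x}J_p(x),\qquad J_p(x)=\int\frac{\chi(u)e^{-\mathrm iux}}{(1+\mathrm iu)^{p+1}}\,du . \tag{17}$$

Rescale $u$ by $\sqrt V$ and apply dominated convergence with (16). For bounded $x$ we obtain $J_p(x)\sim\sqrt{2\pi/V}$ and $J_p'(x)=O(1/V)$. At $x=0$, symmetrisation and the same argument give

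$$J_0J_2-J_1^2=-\frac12\iint\frac{\chi(u)\chi(u')(u-u')^2}{(1+\mathrm iu)^3(1+\mathrm iu')^3}\,du\,du'\sim-\frac{2\pi}{V^2}.$$

Hence $M_0M_2/M_1^2=2-(2+o(1))/V$, and (1) gives $\xi^T\sim-1/V$.

For the return time, (17) gives $\log\tau=-\log\mathbb Ee^{-\lambda Y}+O(\ell^k)$. By Step 2,

$$-\log\mathbb Ee^{-\lambda Y}=\int_0^\lambda\mathbb E_{\lambda'}Y\,d\lambda'\sim\frac{W(\log\lambda)^{k+1}}{2(k+1)} .$$

For the excess law, expand $e^{-\mathrm iux}$ to second order in $J_0(x)$, using (16) for the remainder. Uniformly for bounded $x$,

$$J_0(x)/J_0(0)=1-\mu x-x^2/(2V)+o(1/V).$$

Here $\mu$ is real, and $\mu=o(V^{-1/2})$ because the Gaussian limit is even. With $\sigma_T=1/(\lambda(1+\mu))$, formula (17) becomes

$$\log H_T(\sigma_Ty)=-y-y^2/(2V)+o(1/V).$$

The logarithm of $(1+\xi^Ty)^{-1/\xi^T}$ has the same expansion. This proves (14).

*Step 5: the finite lattice.* The indices $j\in\mathbb N_0^k$ with $|j|_1<L$ are distinct modulo $L$, so their terms in (13) are independent. The remaining terms, in (13) and in $Y$, sum to a number in $[0,3a^L]$. The two variables can therefore be coupled so that they differ by at most $3a^L\le3t^2$.

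Each moment on the finite lattice thus lies between the values of (17) at $x\pm3\lambda t^2$. The logarithmic derivative of (17) in $x$ is bounded for bounded $x$, and $\lambda t^2=O(t\ell^k)=o(1/V)$. So the moments change by factors $1+o(1/V)$, and all conclusions of Step 4 persist. ∎

### C. Comments

Equation (14) is a penultimate approximation in the sense of Fisher and Tippett [21]. It shows that $\xi^T$ describes the shape of the excess distribution in this model, so the slow decay is not peculiar to the moment estimator.

For a chain, $k=1$ and $W=1/\log(1/a)$. In the range of Theorem 4(b) the result reads

$$\xi^T\sim-\sqrt{\frac{\log(1/a)}{\log\tau}} .$$

This expression involves the stable Lyapunov exponent and the return time, but not the size of the system.

## V. CONCLUSIONS

For lattices satisfying (H1)–(H3), an excursion of a localised observable to within $e^{-\ell}$ of its maximum can be forced by prescribing the orbit on a space-time region whose volume has order $\Psi(\ell)$. For typical localised observables and large $\ell$, every such excursion also prescribes the orbit on a region of that order. These two facts determine the order of $\log\tau$, and identity (5) transfers the information to the shape parameter.

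This limits what can be drawn from [1] at finite return times. In the windows of Theorem 3, the dimension inferred from the mean shape parameter has order

$$\min\big((\log\tau)^{k/(k+1)},\,d_{KY}\big).$$

It falls short of the order of $d_{KY}$ until $\log\tau$ has order $d_{KY}^{1+1/k}$. Theorem 4(b) shows that an accurate Pareto fit can occur well before then, with a shape parameter that does not reflect the dimension of the attractor.

Our general statements about $\xi^T$ concern averages over thresholds, and we make no claim about its limit at fixed $L$. We have not treated global observables such as the total energy, continuous time, or non-hyperbolic dynamics. It also remains to be decided whether (9) holds for single-site observables under typical couplings.
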